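# The Cost of Averaging in a Distributed Approximate Newton-type Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The DANE method of Shamir, Srebro and Zhang averages the solutions of local subproblems. Their fast rate for non-quadratic objectives, however, is proved for a variant that keeps one machine's solution and discards the rest. We ask whether the averaging can be restored, and determine what it costs. Suppose that the local Hessians are everywhere within a factor $1\pm\delta$ of the global Hessian, and that the global objective has condition number $\kappa$. The single-machine variant then needs $O(\log(\kappa/\epsilon))$ iterations. We show that once $\delta^2\kappa$ exceeds a constant, the worst-case iteration complexity of DANE itself, with optimally chosen constant parameters, is
$$\Theta\left(\frac{\delta^2\kappa}{\log^2(\delta^2\kappa)}\log\frac1\epsilon\right).$$
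The upper bound improves on the $O(\delta\kappa\log(1/\epsilon))$ implied by previous analyses. The lower bound holds for two machines whose objectives are scalar multiples of each other. We also show that the default parameters can produce an attracting cycle in the plane, and find a sharp step-size threshold for switching between machines.

## 1 Introduction

Consider $m$ machines holding functions $\phi_1,\dots,\phi_m:\mathbb R^d\to\mathbb R$. Their goal is to find the minimizer $\hat w$ of
$$\phi(w)=\frac1m\sum_{i=1}^m\phi_i(w).$$
We assume that $\phi$ is $\lambda$-strongly convex and $L$-smooth, and write $\kappa=L/\lambda$.

The DANE method (Shamir, Srebro and Zhang, 2014, henceforth SSZ) has a step size $\eta>0$ and a regularizer $\mu\ge0$. Given the current iterate $w=w^{(t)}$, machine $i$ computes
$$w_i=\arg\min_u\Big[\phi_i(u)-\langle\nabla\phi_i(w)-\eta\nabla\phi(w),u\rangle+\frac\mu2\|u-w\|^2\Big].\tag{1}$$
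The next iterate is
$$w^{(t+1)}=\frac1m\sum_{i=1}^m w_i.\tag{$*$}$$

The method is designed for local objectives that resemble $\phi$. We call them *$\delta$-similar*, for $0<\delta\le\frac12$, if
$$(1-\delta)\nabla^2\phi(w)\preccurlyeq\nabla^2\phi_i(w)\preccurlyeq(1+\delta)\nabla^2\phi(w)\qquad\text{for all } i,w.\tag{2}$$
Equivalently, the Bregman divergences satisfy $(1-\delta)D_\phi\le D_{\phi_i}\le(1+\delta)D_\phi$. This is the hypothesis of SSZ's last theorem, imposed on every machine.

**A Single Local Solution.** That theorem (SSZ, Theorem 5) replaces $(*)$ by $w^{(t+1)}=w_1$. With $\eta=1-\delta$ and $\mu=0$, it shows that $D_{\phi_1}(\hat w;w^{(t)})$ contracts by a factor $2\delta/(1+\delta)$ per iteration, whatever the value of $\kappa$. Hence $O(\log(\kappa/\epsilon))$ iterations reduce the suboptimality by a factor $\epsilon$. This is an early instance of analysis under relative smoothness (Bauschke et al., 2017; Lu et al., 2018).

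Yuan and Li (2020) and Hendrikx et al. (2020) also drop the averaging step, citing the better guarantees available without it. These works do not show that averaging is in fact slower under (2). On quadratics it is not: each local step is a contraction in the norm defined by $\nabla^2\phi$, and so is their average.

**Additive Similarity.** For DANE with averaging on general convex objectives, the best global bound we know is due to Jiang et al. (2024). It is $O((1+\delta_A/\lambda)\log(1/\epsilon))$, where $\delta_A$ measures the additive discrepancy between the Hessians. Under (2) this discrepancy can be as large as $\delta L$, so the bound becomes $O((1+\delta\kappa)\log(1/\epsilon))$. This leaves an exponential gap in the dependence on $\kappa$ between the two versions of the method.

**Averaging in Mirror Descent.** The obstacle to extending the single-machine proof is that $D_\phi(\hat w;\cdot)$ need not be convex. Analyses of distributed mirror descent often assume such convexity, or avoid the issue by averaging in the dual space of a shared potential; see Qiu et al. (2026). Yuan et al. (2021) describe a related difficulty with primal averaging in composite problems. In DANE each machine has its own potential. We are not aware of lower bounds that quantify the resulting loss.

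**Our Results.** The cost of averaging is governed by the single quantity
$$\chi=\delta^2\kappa .$$

- If $\chi=O(1)$, DANE needs $O(\log(1/\epsilon))$ iterations.
- For large $\chi$, its worst-case complexity with $\mu=0$ and the best $\eta$ is $\Theta(\chi\log(1/\epsilon))$. With the best pair $(\eta,\mu)$ it is $\Theta((\chi/\log^2\chi)\log(1/\epsilon))$.
- The setting $\eta=1,\mu=0$, which SSZ often found fastest in experiments, converges when $\chi$ is below a constant. When $\chi$ is above another constant, it can have an attracting cycle.
- Keeping one local solution per iteration, while letting the machine vary, gives a contraction independent of $\kappa$ for $2\delta<\eta\le1-\delta$. For smaller steps, $\eta<2\delta$, it can take order $\kappa\log(1/\epsilon)$ iterations.

In particular, for any fixed $\delta$, however small, DANE improves on the worst-case dependence of gradient descent on $\kappa$ only by a factor $\log^2\kappa$. The change of algorithm in SSZ's theorem is therefore necessary.

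**Notation and Definitions.** The Bregman divergence of $\psi$ is $D_\psi(u;w)=\psi(u)-\psi(w)-\langle\nabla\psi(w),u-w\rangle$, and $D=D_\phi$. We write $\Delta_t=\phi(w^{(t)})-\phi(\hat w)$. Iteration complexity is the number of iterations needed to guarantee $\Delta_t\le\epsilon\Delta_0$, where $\epsilon\le\frac12$. Local problems are solved exactly. The symbols $\lesssim,\gtrsim,O,\Omega,\Theta$ hide universal constants only.

## 2 Convergence Analysis for DANE with Averaging

We start with the unregularized method. Since $\phi$ is convex, a bound on $\phi(w_i)$ survives averaging, so we track function values.

**Theorem 1.** *Let the objectives be $\delta$-similar and let $\mu=0$.*

*(a) If $\eta\le1-\delta$ and $q=\eta/(1+\delta)$, then*
$$\Delta_{t+1}\le\Big(1-\frac{q}{(q+(1-q)\sqrt\kappa)^2}\Big)\Delta_t .$$
*For $\eta=1-\delta$, the iteration complexity is therefore $O((1+\chi)\log(1/\epsilon))$.*

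*(b) If $\eta=1$ and $\sqrt\chi\le\frac1{12}$, then $\Delta_{t+1}\le6\sqrt\chi\,\Delta_t$.*

The proof is in Appendix A. It applies to any convex combination of the $w_i$.

On a quadratic with curvature $\lambda$, a regularizer $\mu$ slows DANE to a rate of about $\eta\lambda/\mu$. One might thus expect regularization to be useless under (2). In fact a suitable $\mu$ improves the worst case.

**Theorem 2.** *There is a universal constant $C_1$ with the following property. Let the objectives be $\delta$-similar, with $\chi\ge4$, and put $J=\lceil\frac12\log_2\chi\rceil$. Then DANE with $\eta=1-\delta$ and $\mu=C_1\delta^2L/J^2$ has iteration complexity*
$$O\left(\frac{\chi}{\log^2\chi}\log\frac1\epsilon\right).$$

The proof, in Appendix B, compares iterates at distances $2,4,\dots,2^J$ in time. Roughly speaking, slow progress requires the gradient sequence to have energy at all of these time scales, while smoothness limits its total energy. Summing convexity inequalities across lags and passing to the frequency domain is the idea behind Zames–Falb multipliers (Zames and Falb, 1968; Lessard et al., 2016). The factor $\log^2\chi$ comes from our choice of weights on the lags.

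## 3 Lower Bounds for DANE with Averaging

Our examples use two machines with
$$\phi_1=(1+\xi)\phi,\qquad\phi_2=(1-\xi)\phi,\qquad0\le\xi\le\delta.\tag{3}$$
These objectives are $\delta$-similar and have the same minimizer and the same level sets. Duplicating the machines gives examples for every even $m$. The optimality condition of (1) becomes
$$\nabla\phi(w_i)=\Big(1-\frac{\eta}{1\pm\xi}\Big)\nabla\phi(w)+\frac{\mu}{1\pm\xi}(w-w_i),\tag{4}$$
with the upper sign for machine 1.

### 3.1 Slow Convergence

**Theorem 3.** *There are universal constants $c_0,C_0,C>0$ such that the following holds whenever $\chi\ge C_0$. For every $\eta>0$, $\mu\ge0$ and $T\ge1$, there are an infinitely differentiable, $\lambda$-strongly convex, $L$-smooth function $\phi$ in dimension at most $2T+2$, a number $\xi\in[0,\delta]$, and a starting point, such that DANE on (3) satisfies*
$$\Delta_t\ge\Big(1-\frac{C\log^2\chi}{\chi}\Big)^t\Delta_0>0\qquad\text{for all }t\le T .$$
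*If $\mu\le c_0\delta^2L/\log^2\chi$, the factor $\log^2\chi$ can be omitted from this bound.*

For large $\chi$, this matches Theorem 2, and Theorem 1(a) with $\eta=1-\delta$, up to constant factors.

To see the mechanism, take $\mu=0$ and $\eta=1-\delta$. By (4), each machine shrinks the gradient by a factor $O(\delta)$. Convexity bounds the *value* of $\phi$ at the midpoint of $w_1$ and $w_2$, but allows a large *gradient* there. We place a steep facet of $\phi$ at each midpoint. Every iteration is then spent undoing the increase in the gradient caused by the preceding average. The main work, in Appendices C and D, is to fit all these facets into one function with the right condition number.

As usual in worst-case bounds, the instance depends on the parameters and the horizon. We do not know the exact rate in fixed dimension. The theorem also does not cover parameters that vary across iterations.

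### 3.2 Non-convergence

For step sizes close to 1 or larger, two dimensions suffice for a stronger conclusion.

**Theorem 4.** *There are universal constants $c_0,C_0>0$ such that the following holds if $\chi\ge C_0$, $1-\frac\delta2<\eta\le4$ and $\mu\le c_0\delta^2L$. There is an infinitely differentiable, $\lambda$-strongly convex, $L$-smooth function $\phi:\mathbb R^2\to\mathbb R$ for which DANE on (3), with $\xi=\delta$, has an orbit of period two. Along this orbit $\Delta_t$ is a positive constant. If $\eta\le1$, the orbit attracts an open set of starting points.*

The proof is in Appendix E. Together with Theorem 1(b), it shows that $\delta\asymp\kappa^{-1/2}$ is the threshold for global convergence with $\eta=1,\mu=0$. For these parameters and $\delta<\frac12$, the failure is caused by the averaging alone. By (4), using either machine by itself multiplies the gradient by $\pm\delta/(1\pm\delta)$ at each iteration.

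## 4 Switching Between Machines

Another way to involve all machines is to keep a single local solution but vary the machine, for example in round-robin order. This is mirror descent with a changing potential. Its behavior has a sharp threshold.

**Theorem 5.** *Let $\mu=0$ and $\eta\le1-\delta$, and replace $(*)$ by $w^{(t+1)}=w_{i_t}$.*

*(a) For $\delta$-similar objectives and any sequence $(i_t)$,*
$$D(\hat w;w^{(t+1)})\le\frac{1+\delta-\eta}{1-\delta}\,D(\hat w;w^{(t)}).$$
*This is a contraction when $\eta>2\delta$.*

*(b) If $\eta<2\delta$, there is a constant $C=C(\delta,\eta)$ with the following property. For every $\kappa\ge2C$ and every $T$, there are two $\delta$-similar objectives and a starting point for which alternating between the machines gives $\Delta_t=(1-C/\kappa)^t\Delta_0>0$ for all $t\le T$.*

Part (a) is a direct variation on the single-machine argument. Part (b) shows that its step-size requirement is real, and Theorem 1(a) shows that the dependence on $\kappa$ in (b) is optimal. Thus *decreasing* the step size can change the dependence on $\kappa$ from logarithmic to linear. When $\delta>\frac13$, every step size $\eta\le1-\delta$ is on the slow side. The proof is in Appendix F.

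## A Proof of Theorem 1

Let $w=w^{(t)}$, $g=\nabla\phi(w)$ and $\nu=\mu/\eta$. The point $w_i$ minimizes the model
$$\Phi_i(u)=\phi(w)+\langle g,u-w\rangle+\frac1\eta D_{\phi_i}(u;w)+\frac\nu2\|u-w\|^2.\tag{5}$$
In this appendix $\nu=0$.

**(a)** Define $\psi(s)=\max_u\{s\langle g,w-u\rangle-D(u;w)\}$, so that $\psi(1)=\Delta_t$. Since $D\le D_{\phi_i}/\eta\le D/q$,
$$\phi(w_i)\le\min_u\Phi_i(u)\le\phi(w)-\psi(q)/q .$$

Smoothness of $\phi$ gives $\psi(q)\ge q^2\|g\|^2/(2L)$. By strong convexity and conjugacy, $\psi$ is $\|g\|^2/\lambda$-smooth. It is also nonnegative, so $\psi'(q)^2\le2\psi(q)\|g\|^2/\lambda$. Expanding around $q$, we get
$$\Delta_t=\psi(1)\le\Big(\sqrt{\psi(q)}+\frac{(1-q)\|g\|}{\sqrt{2\lambda}}\Big)^2\le\psi(q)\Big(1+\frac{(1-q)\sqrt\kappa}{q}\Big)^2 .$$
The two displays prove the bound for each $w_i$. Jensen's inequality extends it to their average.

**(b)** Now $|\Phi_i(u)-\phi(u)|\le\delta D(u;w)$. Put $\Delta'=\phi(w_i)-\phi(\hat w)$. From $\Phi_i(w_i)\le\Phi_i(\hat w)$ we obtain $\Delta'\le\delta D(\hat w;w)+\delta D(w_i;w)$. Using $\|g\|^2\le2L\Delta_t$ and $\|u-\hat w\|^2\le2(\phi(u)-\phi(\hat w))/\lambda$,
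$$D(\hat w;w)\le2\sqrt\kappa\,\Delta_t,\qquad D(w_i;w)\le\Delta'+2\sqrt\kappa\big(\Delta_t+\sqrt{\Delta_t\Delta'}\big)\le\sqrt\kappa\,(3\Delta_t+2\Delta').$$
Thus $\Delta'\le\sqrt\chi\,(5\Delta_t+2\Delta')$, which gives $\Delta'\le6\sqrt\chi\,\Delta_t$. Jensen's inequality completes the proof. ∎

## B Proof of Theorem 2

We use a form of the three-point inequality (Chen and Teboulle, 1993).

**Lemma 1.** *Let $\eta\le1-\delta$, $\theta=(1+\delta)/\eta-1$ and $\nu=\mu/\eta$. For every $u$,*
$$\phi(w_i)+\tfrac1\eta D_{\phi_i}(u;w_i)\le\phi(u)+\theta D(u;w)+\nu\langle w-w_i,w_i-u\rangle .$$

*Proof.* Since $w_i$ minimizes (5),
$$\Phi_i(u)-\Phi_i(w_i)=\tfrac1\eta D_{\phi_i}(u;w_i)+\tfrac\nu2\|u-w_i\|^2.$$
By (2), $0\le\Phi_i(u)-\phi(u)-\frac\nu2\|u-w\|^2\le\theta D(u;w)$. Apply the lower bound at $w_i$ and the upper bound at $u$, and expand the squares. ∎

Now take $\eta=1-\delta$, so that $\theta\le4\delta\le2$ and $\mu\le\nu\le2\mu$. Write $g_t=\nabla\phi(w^{(t)})$ and $y_t=w^{(t)}-w^{(t+1)}$.

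**Step 1: one iteration.** The inner product in Lemma 1 is concave in $w_i$. Averaging over $i$ gives
$$\phi(w^{(t+1)})-\phi(u)\le\theta D(u;w^{(t)})+\nu\langle y_t,w^{(t+1)}-u\rangle.\tag{6}$$

Next take $u=w$ in Lemma 1. The function $\phi_i$ is convex and $(1+\delta)L$-smooth, and $\nabla\phi_i(w)-\nabla\phi_i(w_i)=\eta(g_t-\nu(w-w_i))$. Hence $D_{\phi_i}(w;w_i)/\eta\ge\|g_t-\nu(w-w_i)\|^2/(6L)$. Averaging gives
$$\Delta_t-\Delta_{t+1}\ge\nu\|y_t\|^2+\frac{\|g_t-\nu y_t\|^2}{6L}.$$
So $Y=\sum_{t\ge0}\|y_t\|^2$ and $G=\sum_{t\ge0}\|g_t\|^2$ are finite, and $\Delta_t$ decreases to $0$. With $E=\Delta_0-\nu Y\ge0$, summing over $t$ yields
$$G\le12LE+2\nu\Delta_0.\tag{7}$$
Our aim is to show that $E$ is usually much smaller than $\Delta_0$.

**Step 2: one lag.** Let $H=2^J$ and $B=\Delta_0-\Delta_H$, and fix $2\le k\le H$. For $t<0$, set $w^{(t)}=w^{(0)}$, so that $y_t=0$. Apply (6) with $u=w^{(t+k)}$, and add a nonnegative term on the right:
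$$\Delta_{t+1}-\Delta_{t+k}\le\theta\big[D(w^{(t+k)};w^{(t)})+D(w^{(t-k)};w^{(t)})\big]+\nu\sum_{j=1}^{k-1}\langle y_t,y_{t+j}\rangle .$$
The bracket equals
$$(\Delta_{t+k}+\Delta_{t-k}-2\Delta_t)+\Big\langle g_t,\sum_{j=0}^{k-1}(y_{t+j}-y_{t+j-k})\Big\rangle .$$

Sum over $t\ge0$. The left side sums to $\sum_{j=1}^{k-1}\Delta_j\ge(k-1)(E+\nu Y-B)$. The first part of the bracket sums to $\sum_{j=0}^{k-1}(\Delta_0-\Delta_j)\le kB$.

For the remaining terms, let $\tilde y(z)=\sum_{t\ge0}y_te^{\mathrm itz}$ and $\tilde g(z)=\sum_{t\ge0}g_te^{\mathrm itz}$. Let $\int$ denote the average over $z\in[-\pi,\pi]$. Parseval's identity gives
$$(k-1)E+\nu\int Q_k\|\tilde y\|^2\le3kB+\theta\int M_k\|\tilde g\|\|\tilde y\|,\tag{8}$$
where
$$Q_k(z)=\sum_{j=1}^{k-1}(1-\cos jz),\qquad M_k(z)=\frac{|1-e^{\mathrm ikz}|^2}{|1-e^{\mathrm iz}|}.$$

For even $k$,
$$\frac{M_k}k\lesssim\min\Big\{k|z|,\frac1{k|z|}\Big\},\qquad\frac{Q_k}k\gtrsim\min\{k^2z^2,1\}.\tag{9}$$
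The first bound follows from $|1-e^{\mathrm iz}|\ge2|z|/\pi$. For the second, if $k|z|\le2\pi$, keep the terms $j\le k/2$ and use $1-\cos jz\ge2j^2z^2/\pi^2$. Otherwise $|\sum_{j=0}^{k-1}\cos jz|\le\pi/|z|\le k/2$, so $Q_k\ge k/2$.

**Step 3: combining the lags.** Define
$$M=\sum_{j=1}^J(J+1-j)\frac{M_{2^j}}{2^j},\qquad Q=\sum_{j=1}^J(J+1-j)\frac{Q_{2^j}}{2^j}.$$
We claim that $M^2\lesssim Q$ pointwise. Let $r$ be the number of $j\in\{1,\dots,J\}$ with $2^j|z|\ge1$.

- If $r=0$, then (9) gives $M\lesssim2^J|z|$ and $Q\gtrsim(2^Jz)^2$.
- If $r\ge1$, put $j_0=J+1-r$. Then $M\lesssim\sum_j(r+|j-j_0|)2^{-|j-j_0|}\lesssim r$, while $Q\gtrsim1+2+\dots+r\ge r^2/2$.

Sum (8) over $k=2^j$ with weights $(J+1-j)/2^j$. The inequality
$$\theta M\|\tilde g\|\|\tilde y\|\le\nu Q\|\tilde y\|^2+\frac{\theta^2M^2}{4\nu Q}\|\tilde g\|^2$$
and (7) then give
$$J^2E\lesssim J^2B+\frac{\delta^2G}\nu\lesssim J^2B+\frac{J^2}{C_1}E+\delta^2\Delta_0 .$$
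Fix $C_1$ large enough to absorb the middle term. Then $E\lesssim B+\Delta_0/J^2$, and (7) becomes
$$G\lesssim L\big(B+\Delta_0/J^2\big).\tag{10}$$

**Step 4: the rate.** Take $u=\hat w$ in (6). We have $D(\hat w;w^{(t)})\le\langle g_t,w^{(t)}-\hat w\rangle$, and both $w^{(t)}$ and $w^{(t+1)}$ are within $\sqrt{2\Delta_t/\lambda}$ of $\hat w$. Therefore
$$\Delta_{t+1}\le(\theta\|g_t\|+\nu\|y_t\|)\sqrt{2\Delta_t/\lambda}\le\frac{\Delta_t}2+\frac{(\theta\|g_t\|+\nu\|y_t\|)^2}\lambda .$$
Summing, and using (10) and $\nu Y\le\Delta_0$, we get $\sum_{t\ge0}\Delta_t\lesssim\Delta_0+\chi B+\chi\Delta_0/J^2$. The argument applies from any starting time $s$, and $\chi/J^2\gtrsim1$. Thus
$$\sum_{t\ge s}\Delta_t\lesssim\chi(\Delta_s-\Delta_{s+H})+\frac{\chi}{J^2}\Delta_s .$$

Some $s\in\{0,H,\dots,(J^2-1)H\}$ satisfies $\Delta_s-\Delta_{s+H}\le\Delta_0/J^2$. For this $s$ the right side is $O(\chi\Delta_0/J^2)$. Since $\Delta_t$ is nonincreasing, it falls below $\Delta_0/2$ within $J^2H+O(\chi/J^2)$ iterations. As $H\le2\sqrt\chi$, this is $O(\chi/\log^2\chi)$. Repeating the argument $\lceil\log_2(1/\epsilon)\rceil$ times proves the theorem. ∎

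## C Auxiliary Lemmas for the Lower Bounds

We specify functions by triples $X=(x,g,f)$, consisting of a point, a gradient and a value. For two triples, define
$$\operatorname{gap}(X';X)=f'-f-\langle g,x'-x\rangle .$$
Taylor et al. (2017, Theorem 4) prove that a finite set of triples is interpolated by a $\lambda$-strongly convex, $L$-smooth function if and only if every ordered pair satisfies
$$\operatorname{gap}(X';X)\ge\frac{\frac1L\|g'-g\|^2+\lambda\|x'-x\|^2-\frac{2\lambda}L\langle g'-g,x'-x\rangle}{2(1-\lambda/L)} .$$
We need a version that produces an infinitely differentiable function. Goujaud et al. (2023) use interpolation and mollification in a similar way to construct cycles of the heavy-ball method.

**Lemma 2.** *Let $L\ge16\lambda$. Suppose that every ordered pair in a finite set of triples satisfies*
$$\operatorname{gap}(X';X)\ge\tfrac2L\|g'-g\|^2+2\lambda\|x'-x\|^2.\tag{11}$$
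*Then the set is interpolated by an infinitely differentiable, $\lambda$-strongly convex, $L$-smooth function whose Hessian equals $\sqrt{\lambda L}\,I$ near each of the points.*

*Proof.* Consider (11) with the factors 2 removed. This weaker condition implies the condition of Taylor et al., because $\langle g'-g,x'-x\rangle$ is a sum of two gaps and is therefore nonnegative.

Replace each triple by all the triples of the quadratic $f+\langle g,u-x\rangle+\frac12\sqrt{\lambda L}\|u-x\|^2$, for $u$ in a small ball around $x$. The weaker condition holds within a ball, since $\frac12\sqrt{\lambda L}\ge2\lambda$. It holds between sufficiently small balls, since it is strict at their centers.

Interpolate an increasing sequence of finite subsets whose union is dense in the balls, and pass to a limit by the Arzelà–Ascoli theorem. Then convolve with a smooth radial probability density of small support. This preserves the curvature bounds. Near the original points it adds the same constant to every quadratic, which we subtract. ∎

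Multiplying $\mu$ and all the objectives by the same positive constant leaves the iterates unchanged. It therefore suffices to construct examples with any convenient $L_0$ and $\lambda_0=L_0/\kappa$, using the regularizer $\mu_0=\mu L_0/L$.

The next lemma provides the path that the iterates will follow. Its logarithm is the familiar one from triangular truncation (Kwapień and Pełczyński, 1970).

**Lemma 3.** *Let $0<\tau\le\frac12$ and $v_t=(1-\tau)^t$. There are vectors $x_t,u_t$, $t\in\mathbb Z$, in a real Hilbert space such that, with $y_t=x_t-x_{t+1}$,*
$$\langle u_s,y_k\rangle=\tau v_k\mathbf 1[s\le k],\qquad\|u_t\|^2=2v_t,\qquad\|x_t\|^2\le v_t,$$
$$\|x_s-x_t\|^2\le|v_s-v_t|,\qquad\|y_t\|\lesssim\tau\log(1/\tau)\sqrt{v_t}.$$

*Proof.* Use complex functions on $[-\pi,\pi]$ with the inner product $\operatorname{Re}\int f\bar g$, where $\int$ again denotes the average. Let $\rho=\sqrt{1-\tau}$ and
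$$\psi_t(z)=\sqrt\tau\sum_{k\ge t}\rho^ke^{\mathrm ikz}.$$
Then $\langle\psi_s,\psi_t\rangle=v_{\max\{s,t\}}$. Pointwise, $|\psi_t|^2=\tau v_t/|1-\rho e^{\mathrm iz}|^2$ and $|\psi_t-\psi_{t+1}|^2=\tau v_t$.

Put $K=\int|1-\rho e^{\mathrm iz}|^{-1}$. Since $|1-\rho e^{\mathrm iz}|\gtrsim\tau+|z|$, we have $K\lesssim\log(1/\tau)$. Define
$$V(z)=1+\frac{|1-\rho e^{\mathrm iz}|}{\tau K},\qquad x_t=\psi_t/\sqrt V,\qquad u_t=\psi_t\sqrt V .$$
The two identities follow by direct integration, and the two bounds on the $x_t$ follow from $V\ge1$. Finally, $\|y_t\|^2=\tau v_t\int V^{-1}\le\tau^2K^2v_t$. ∎

Let $\sigma:\mathbb Z\to\mathbb R$ be zero at all sufficiently negative arguments and constant at all sufficiently positive ones. We will use the vectors
$$g_t=\sum_j\big(\sigma(j)-\sigma(j-1)\big)u_{t+j},\qquad\text{which satisfy}\qquad\langle g_t,y_k\rangle=\tau v_k\,\sigma(k-t).\tag{12}$$

## D Proof of Theorem 3

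### D.1 Reduction to the Main Case

If $\xi=0$ and $\phi(w)=\frac a2w^2$, each iteration multiplies $w$ by $1-\eta a/(a+\mu)$. Together with Theorem 4, this handles three ranges of parameters.

- Let $\eta>4$. If $\eta L/(L+\mu)\ge2$, then $a=L$ gives no decrease. Otherwise $\mu\ge\eta L/4$, and $a=\lambda$ gives a multiplier of at least $1-4/\kappa\ge1-1/\chi$.
- Let $\eta\le4$ and $\mu>c_0\delta^2L/\log^2\chi$. Then $a=\lambda$ gives a multiplier of at least $1-4\log^2\chi/(c_0\chi)$.
- Let $1-\frac\delta2<\eta\le4$ and $\mu\le c_0\delta^2L/\log^2\chi$. Then Theorem 4 applies.

It remains to treat $\eta\le1-\frac\delta2$ and $\mu\le c_0\delta^2L/\log^2\chi$. Set
$$\xi=\frac\delta{32},\qquad\omega=\frac\eta{1-\xi^2},\qquad c=1-\omega,\qquad h=\xi\omega,\qquad\tau=\frac{C_2^2}{\xi^2\kappa},$$
where $C_2\ge1$ is a universal constant chosen below. The coefficients $1-\eta/(1\pm\xi)$ in (4) equal $c\pm h$. Also $c\ge\frac\delta2-\xi^2\ge8\xi$, so
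$$h\le c\omega/8 .$$

We have $\tau=\Theta(1/\chi)$, and $\tau\le\frac12$ if $C_0$ is large. If $\omega<\tau$, the quadratic example has multiplier at least $1-\eta\ge1-\tau$, and we are done. Assume from now on that $\tau\le\omega$.

### D.2 The Construction

Use Lemma 3 and (12) with
$$\sigma(k)=\min\{2,\max\{0,1+\omega k\}\}.$$
The weights in (12) are nonnegative, sum to 2, are supported on $|j|\le1+1/\omega$, and have total variation at most $2\omega$. Since $\tau\le\omega$, we have $v_{t+j}\lesssim v_t$ on this support. Hence
$$\|g_t\|\lesssim\sqrt{v_t},\qquad\|g_t-g_{t+1}\|\lesssim\omega\sqrt{v_t}.\tag{13}$$

Let $\alpha=c(1+\omega/2)$ and $\beta=1/200$. *Group* $s$ consists of the three triples
$$W_s=(x_s,\;g_s,\;\alpha v_s),\qquad W_s^\pm=\Big(x_s\pm\beta y_{s-1},\;\;(c\pm h)g_{s-1},\;\;\alpha v_s+\beta\tau v_{s-1}\big(\tfrac h2\pm c\big)\Big).$$
Suppose that $\phi$ interpolates these triples and $\mu=0$. By (4), the local solutions at $x_{s-1}$ are the points of $W_s^\pm$, and their average is $x_s$. We verify (11) in this case first, and then adjust for $\mu$.

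For triples in groups $r$ and $s$, write
$$\ell=|r-s|,\qquad v=\max\{v_r,v_s\},\qquad M=\min\{1,\tau(\ell+1)\},\qquad R=\min\{1,\omega(\ell+1)\}.$$

### D.3 Lower Bounds on the Gaps

We claim that any two distinct triples satisfy
$$\operatorname{gap}\gtrsim\xi\,vMR.\tag{14}$$

**Within a group.** By (12), $\langle g_{s-1},y_{s-1}\rangle=\tau v_{s-1}$ and $\langle g_s,y_{s-1}\rangle=c\tau v_{s-1}$. Substitution shows that the gap between $W_s$ and $W_s^\pm$, in either order, is $\beta h\tau v_{s-1}/2$. The gap between $W_s^+$ and $W_s^-$, in either order, is $2\beta h\tau v_{s-1}$. Here $MR=\tau\omega$, so (14) holds.

**Between groups.** Let $X$ belong to group $r$. Its gradient is $\zeta g_t$, where $(\zeta,t)$ is $(1,r)$ or $(c\pm h,r-1)$. Define
$$A_k=\zeta\sigma(k-t)-\alpha,\qquad p_k=\begin{cases}k-r+1,&k\ge r,\\ r-k,&k<r.\end{cases}$$
The definition of $\sigma$ gives
$$\begin{array}{lll}
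\zeta=1,&k\ge r:&\phantom{-}A_k=\min\{1,\omega(p_k-1)\}+\omega(1-c/2),\\[2pt]
\zeta=1,&k<r:&-A_k=\min\{c,\omega(p_k-1)\}+c\omega/2,\\[2pt]
\zeta=c\pm h,&k\ge r:&\phantom{-}A_k\ge c\min\{1,\omega p_k\}-c\omega/2-2h,\\[2pt]
\zeta=c\pm h,&k<r:&-A_k\ge c\min\{1,\omega(p_k-1)\}+c\omega/2-h.
\end{array}$$
Since $h\le c\omega/8$, the number $A_k$ is positive for $k\ge r$ and negative for $k<r$. Moreover,
$$|A_k|\ge\tfrac c4\min\{1,\omega p_k\}\ge\tfrac{c\omega}4.\tag{15}$$

For $s\ne r$, telescoping with (12) gives
$$\operatorname{gap}(W_s;X)=\operatorname{gap}(W_r;X)+S\ge S,\qquad S=\sum_{k=\min\{r,s\}}^{\max\{r,s\}-1}\tau v_k|A_k| .$$
For the other two triples in group $s$, use $c-\zeta\sigma(s-1-t)=-A_{s-1}-c\omega/2$ and (15) to obtain
$$\operatorname{gap}(W_s^\pm;X)\ge S-3\beta\tau v_{s-1}|A_{s-1}| .$$

If $s>r$, then $\tau v_{s-1}|A_{s-1}|$ is a term of $S$. If $s<r$, then $\tau v_s|A_s|$ is a term of $S$, and $v_{s-1}\le2v_s$. In that case $\zeta\sigma(s-t)<\alpha$, so
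$$|A_{s-1}|-|A_s|=\zeta\big(\sigma(s-t)-\sigma(s-1-t)\big)\le\min\{\omega,\alpha\}\le3c\omega\le12|A_s| .$$
In both cases, $\operatorname{gap}(W_s^\pm;X)\ge(1-78\beta)S\ge S/2$.

To bound $S$, keep its first $n=\min\{\ell,\lceil1/\tau\rceil\}$ terms. Each has $v_k\ge v/4$, and at least half have $p_k\ge n/2$. By (15) and $\tau\le\omega$,
$$S\gtrsim c\,v\,\tau n\min\{1,\omega n\}\gtrsim c\,vMR .$$
Since $c\ge\xi$, this proves (14).

### D.4 Interpolation

Let $(x,g,f)$ and $(x',g',f')$ belong to groups $r$ and $s$, and put $\Lambda=\log(1/\tau)\le\log\chi$. By (13) and $|1-\zeta|\le2\omega$, we have $\|g'-g\|\lesssim R\sqrt v$. Lemma 3 gives $\|x'-x\|^2\lesssim|v_r-v_s|+\tau v\lesssim vM$. Since $\omega\le R\le\omega M/\tau$,
$$\|g'-g\|^2\lesssim\frac\omega\tau\,vMR,\qquad\|x'-x\|^2\lesssim\frac1\omega\,vMR.\tag{16}$$
Summing the bound on $\|y_k\|$ in Lemma 3 also gives $\|x'-x\|\lesssim\Lambda M\sqrt v$.

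To satisfy (4) with regularizer $\mu_0$, add $\mu_0(1\mp\beta)y_{s-1}/(1\pm\xi)$ to the gradient of $W_s^\pm$. Each gradient changes by $O(\mu_0\tau\Lambda\sqrt v)$, so each gap changes by $O(\mu_0\tau\Lambda^2vM)$. Since $R\ge\omega$, there is a universal $c_2>0$ such that (14) and (16) remain valid, with universal constants, whenever
$$\mu_0\tau\Lambda^2\le c_2\,\xi\omega.\tag{17}$$

Set
$$L_0=\frac{C_2\,\omega}{\xi\tau},\qquad\lambda_0=\frac{\xi\omega}{C_2},$$
so that $L_0/\lambda_0=\kappa$. For a sufficiently large universal $C_2$, inequalities (14) and (16) imply (11) with these constants. With $\mu_0=\mu L_0/L$, condition (17) reads $C_2\mu\Lambda^2\le c_2\xi^2L$. This holds if $c_0$ is small enough.

Since $W_s\to(0,0,0)$ as $s\to\infty$, inequality (11) still holds after we add the triple $(0,0,0)$. Apply Lemma 2 to this triple, $W_0$, and groups $1,\dots,T$. All their points and gradients lie in the span of $x_0,\dots,x_T,g_0,\dots,g_T$, which has dimension at most $2T+2$.

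The resulting $\phi$ has minimum value $0$ at the origin. Started at $x_0$, DANE has $w^{(t)}=x_t$, and so $\Delta_t=\alpha(1-\tau)^t$ for $t\le T$. ∎

## E Proof of Theorem 4

Let $a=1-\eta/(1+\delta)$ and $b=1-\eta/(1-\delta)$. The assumptions on $\eta$ give
$$-3\le a\le\tfrac12,\qquad-7\le b\le-\tfrac\delta2,\qquad a-b\ge\delta.$$
Put $r=-b-\delta/4$, $s=r/(1+r)$ and $j=\delta/128$. Then $1-s\ge\frac18$, and each of
$$s=r(1-s),\qquad A=(r+a)(1-s),\qquad B=\tfrac\delta4(1-s)$$
is at least $4j$.

With $e_1=(1,0)$, define the triples
$$W=\big((0,-1),\,e_1,\,0\big),\qquad P=\big((-s,-s),\,ae_1,\,j-s\big),\qquad Q=\big((s-2,s),\,be_1,\,j+s\big).$$
Let $W',P',Q'$ be obtained by exchanging the two coordinates in every point and gradient. The points of $P$ and $Q$ average to the point of $W'$. The following table lists $\operatorname{gap}(Y;X)$, with $X$ indexing the rows and $Y$ the columns.

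| | $W$ | $W'$ | $P$ | $P'$ | $Q$ | $Q'$ |
|---|---|---|---|---|---|---|
| $W$ | – | $1$ | $j$ | $j$ | $2+j$ | $j$ |
| $P$ | $(1-a)s-j$ | $A-j$ | – | $0$ | $2A$ | $2(1-a)s$ |
| $Q$ | $B-b-j$ | $B-j$ | $2B$ | $2B$ | – | $-2b$ |

The other rows follow by symmetry. Every gap is at least $j$, except those between $P$ and $P'$.

We now perturb the data to repair this pair and to account for the regularizer. Let $\vartheta=c_3\delta$ for a small universal $c_3>0$, and assume $\mu_0\le\vartheta$. Define $u$ by
$$u=\vartheta\Big(a+\frac{\mu_0(1-u)}{1+\delta}\Big),$$
so that $|u|\le4\vartheta$. Move the point of $P$ by $ue_1$ and that of $Q$ by $-ue_1$, which preserves their midpoint. Reset their gradients according to (4), with $w=(0,-1)$ and regularizer $\mu_0$. Change $P'$ and $Q'$ symmetrically.

All points and gradients remain $O(1)$, and every gap changes by $O(\vartheta)$. For small $c_3$, the gaps that were at least $j$ are still at least $j/2$. The points of $P$ and $P'$ now differ by $u(1,-1)$, and their gradients differ by $(u/\vartheta)(1,-1)$. Both gaps between them equal $u^2/\vartheta$.

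It follows that (11) holds with $L_0=C_3/\delta$ and any $\lambda_0\le\delta/C_3$, for a large universal $C_3$. The choice $\lambda_0=L_0/\kappa$ is allowed when $\chi\ge C_3^2$. The assumption $\mu_0=\mu L_0/L\le\vartheta$ holds when $c_0\le c_3/C_3$.

Lemma 2 gives a function on which DANE alternates between $(0,-1)$ and $(-1,0)$. These points have equal values and nonzero gradients, so $\Delta_t$ is a positive constant.

Near all the data points the Hessian is $hI$, where $h=\sqrt{\lambda_0L_0}$. Differentiating (4) shows that the Jacobian of the DANE map at either point of the orbit is
$$\Big(1-\frac12\sum_\pm\frac{\eta h}{(1\pm\delta)h+\mu_0}\Big)I .$$
For $\eta\le1$ this scalar lies in $[-\frac13,1)$, so the orbit is attracting. ∎

## F Proof of Theorem 5

**(a)** Apply Lemma 1 with $\nu=0$ and $u=\hat w$. Then use $\phi(w_i)\ge\phi(\hat w)$ and $D_{\phi_i}\ge(1-\delta)D$.

**(b)** Constants in this part may depend on $\delta$ and $\eta$, but not on $\tau$. Let $\alpha=1/\eta-1/2$. Use Lemma 3 and (12) with
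$$\sigma(k)=\min\{K,\max\{0,k+1+\alpha\}\},$$
where $K$ is large enough that $(1-\frac\eta{2\delta})K-\frac1\delta>\alpha$. Define
$$G_t=g_t+g_{t+1},\qquad E_t=\frac{g_{t+1}-(1-\eta)g_t}\delta,\qquad g_t^\pm=\frac{G_t\pm E_t}2 .$$
These vectors satisfy
$$G_{t+1}-\delta E_{t+1}=G_t+\delta E_t-\eta G_t.\tag{18}$$

By (12), $\langle g_t^\pm,y_{t+k}\rangle=\tau v_{t+k}\,\sigma^\pm(k)$, where
$$\sigma^\pm(k)=\Big(1\pm\frac\eta{2\delta}\Big)\sigma(k)-\Big(\frac12\pm\frac1{2\delta}\Big)\big(\sigma(k)-\sigma(k-1)\big).$$
There are three cases.

- If neither $\sigma(k)$ nor $\sigma(k-1)$ is truncated, then $\sigma^\pm(k)=\alpha+(1\pm\frac\eta{2\delta})(k+\frac12)$.
- If $\sigma(k-1)=0$, then $k<0$ and $\sigma(k)\le1$. Thus $\sigma^\pm(k)\le\frac12+\frac{1-\eta}{2\delta}<\frac12+\frac{1-\eta}{\eta}=\alpha$.
- If $\sigma(k)=K$, then $k\ge0$ and $\sigma^\pm(k)\ge(1-\frac\eta{2\delta})K-\frac1\delta>\alpha$.

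Since $\eta<2\delta$, there is a constant $a>0$ such that $\sigma^\pm(k)\ge\alpha+a$ for $k\ge0$, and $\sigma^\pm(k)\le\alpha-a$ for $k<0$.

Consider two triples $(x_t,g_t^\pm,\alpha v_t)$ and $(x_s,g_s^\pm,\alpha v_s)$, with $s\ne t$ and any choice of signs. By telescoping, their gap is at least $a|v_s-v_t|$. The squared distance between their points is at most $|v_s-v_t|$. The squared distance between their gradients is at most $C'\max\{v_s,v_t\}\le C'|v_s-v_t|/\tau$, for a constant $C'\ge a^2$.

Hence (11) holds with $\lambda_0=a/4$ and $L_0=4C'/(a\tau)$. Put $C=16C'/a^2$ and $\tau=C/\kappa\le\frac12$, so that $L_0/\lambda_0=\kappa$. As before, we may add the limiting triple $(0,0,0)$.

Apply Lemma 2 twice, in the span of the data for $0\le t\le T$. This gives functions $F_1,F_2$, both minimized at the origin with value $0$, and both equal to $\alpha v_t$ at $x_t$. We choose their gradients so that $(\nabla F_1(x_t),\nabla F_2(x_t))$ is $(g_t^+,g_t^-)$ for even $t$ and $(g_t^-,g_t^+)$ for odd $t$. Set
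$$\phi_1=(1+\delta)F_1+(1-\delta)F_2,\qquad\phi_2=(1-\delta)F_1+(1+\delta)F_2 .$$
These objectives are $\delta$-similar, and their average $\phi=F_1+F_2$ is $2\lambda_0$-strongly convex and $2L_0$-smooth.

Use machine 1 at even times and machine 2 at odd times. The machine used at time $t$ has gradient $G_t+\delta E_t$ at $x_t$, and gradient $G_{t+1}-\delta E_{t+1}$ at $x_{t+1}$. Since $\nabla\phi(x_t)=G_t$, identity (18) is exactly the optimality condition of (1). Starting from $x_0$, we therefore have $w^{(t)}=x_t$ and $\Delta_t=2\alpha(1-C/\kappa)^t$ for all $t\le T$. ∎
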